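\documentclass[a4paper,10pt,notitlepage]{article}

\title{Identifiability and asymptotic normality in a percolation model with colouring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage[amsmath,thmmarks]{ntheorem}
\usepackage[T1]{fontenc}
\usepackage[UKenglish]{babel}

\theorembodyfont{\normalfont}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{nonumberplain}
\theoremsymbol{\ensuremath{\square}}
\newtheorem{proof}{Proof}

\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\T}{^{\mathrm{T}}}
\newcommand{\OO}{\mathcal{O}}

\begin{document}

\maketitle

\begin{abstract}
The vertices of the triangular or square lattice are seeded independently with $n_c$ colours, which then spread over the open components of a bond percolation. The seeding probabilities and the edge probability $\mu$ are to be estimated from the final colours alone. Beck and M\'elyk\'uti proved that a simulated moments estimator is strongly consistent, provided that the percolation is subcritical and that their moments identify the parameter. They left identifiability and asymptotic normality open.

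We prove strong consistency and asymptotic normality without assuming identifiability. With two or more colours, this holds for their estimator at every $\mu\in\,]0,1[$, critical and supercritical values included, and almost all seeding probabilities. With any number of colours, it holds for all non-degenerate seeding probabilities when $\mu$ is restricted to $[0,1/5]$ (triangular lattice) or $[0,1/3]$ (square lattice). If a few local frequencies are added to the moments, then neither the exceptional set nor the restriction on $\mu$ is needed. These frequencies also yield an estimator that requires no simulation.
\end{abstract}

\section{Bond percolation with colouring}\label{s:intro}

We study the model of Beck and M\'elyk\'uti~\cite{BM}, mostly in their notation. Let $L$ be the square lattice $\mathbb{Z}^2$ or the triangular lattice, which we realise by adding the edges parallel to $(1,1)$. The degree is $d=4$ or $d=6$, and the critical probability of bond percolation is $p_c=1/2$ or $p_c=2\sin\frac{\pi}{18}<0.3473$, respectively~\cite{Grimmett}. Adjacency is written $i\sim j$, and $\chi$ stands for an indicator.

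Each edge is open with probability~$\mu$. Each vertex $i$ carries a \emph{seed} of colour $\ell\in\{1,\dots,n_c\}$ with probability $\lambda^\ell$, and $X^\ell_i$ is the indicator of this event. All these choices are independent. Let $C(i)$ be the open component of~$i$, regarded as a graph, and $|C(i)|$ its number of vertices. We set $Y^\ell_i=1$ if $C(i)$ contains a seed of colour~$\ell$, and $Y^\ell_i=0$ otherwise. For a finite $I\subset L$, the variable $\widetilde{Y}^\ell_i$ is defined likewise from the seeds and edges inside~$I$.

Limits are taken along a strictly increasing sequence of finite sets $I$ with $|\Delta I|/n_I\to0$, where $n_I=|I|$ and $\Delta I$ is the set of vertices outside $I$ with a neighbour in~$I$. Let $I_2$ be the set of lattice edges inside~$I$, let $n_p=|I_2|$, and let $I^\circ$ consist of the vertices of $I$ whose $d$ neighbours are all in~$I$. As $|I\setminus I^\circ|\le d|\Delta I|$, we have $|I^\circ|/n_I\to1$ and $n_p/n_I\to d/2$.

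The data is either $(Y^\ell_i)_{i\in I,\ell}$ or $(\widetilde{Y}^\ell_i)_{i\in I,\ell}$. The second type is the one that arises in the digital PCR experiments described in~\cite{BM}. The task is to estimate $\theta=(\lambda^1,\dots,\lambda^{n_c},\mu)$. The estimator and the main theorem are given in Section~\ref{s:MSM}, and the proof has four ingredients.

First, the moments are analytic in $\theta$ wherever the seeding probabilities are positive, even at $\mu=p_c$. In Section~\ref{s:analytic} we deduce that one colour determines $\mu$ up to a discrete set, and that a second colour almost always removes the ambiguity.

Second, we write the Jacobian of the moments of one colour as a covariance for an uncoloured component. An inequality of van den Berg, H\"aggstr\"om and Kahn~\cite{BHK} gives its sign in an explicit region (Section~\ref{s:corr}).

Third, deleting a vertex gives two exact identities for the colours in its neighbourhood. They can be solved for the parameter in every phase (Section~\ref{s:exact}).

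Fourth, the simulated moments are step functions of~$\theta$. We bound their oscillation in Section~\ref{s:ULLN}. This allows us to run the argument of Pakes and Pollard~\cite{PP} for discontinuous criterion functions in Section~\ref{s:CLT}.

\section{Method of simulated moments (MSM) and the main theorem}\label{s:MSM}

For a colouring $y=(y^\ell_i)$ of~$I$, let $N^\ell_i=\sum_{j\in I,\,j\sim i}y^\ell_j$. The \emph{basic moments} are those of~\cite{BM}, namely, for each colour,
\[\frac{1}{n_I}\sum_{i\in I}y^\ell_i\qquad\text{and}\qquad\frac{1}{n_p}\sum_{\{i,j\}\in I_2}y^\ell_iy^\ell_j.\]
The \emph{extended moments} consist of these and, for each colour, the $d+2$ frequencies
\begin{equation}\label{e:freq}
\bar\pi^\ell_m=\frac{1}{|I^\circ|}\sum_{i\in I^\circ}\chi_{\{y^\ell_i=0,\,N^\ell_i=m\}}\quad(0\le m\le d),\qquad
\bar\pi^\ell_*=\frac{1}{|I^\circ|}\sum_{i\in I^\circ}\chi_{\{y^\ell_i=1,\,N^\ell_i=0\}}.
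\end{equation}
For either choice, $k(\theta)$ is the vector of the corresponding expectations on the infinite lattice: $\E_\theta Y^\ell_0$, $\E_\theta[Y^\ell_0Y^\ell_j]$ with $j\sim0$, and so on. By symmetry, the choice of $j$ is immaterial.

Let $\bar{\mathcal{K}}_I$ be the moment vector of the data, which is generated with the true value $\theta_0=(\lambda^1_0,\dots,\lambda^{n_c}_0,\mu_0)$. For $s\in\{1,\dots,n_s\}$, draw variables $U^{\ell,s}_i$ and $V^s_{ij}$ uniformly from $[0,1]$, independently of each other and of the data. In the $s$th simulation with parameter~$\theta$, vertex $i$ has a seed of colour $\ell$ if $U^{\ell,s}_i<\lambda^\ell$, and edge $\{i,j\}$ is open if $V^s_{ij}<\mu$. Let $\bar K^s_I(\theta)$ be the moment vector of the resulting colouring $\widetilde Y$ of~$I$, and put
\[\eta_I(\theta)=\bar{\mathcal{K}}_I-\frac{1}{n_s}\sum_{s=1}^{n_s}\bar K^s_I(\theta).\]
The MSM estimator $\hat\theta_{n_s,n_I}$ is any measurable minimiser of $\eta_I(\theta)\T\Omega_I\eta_I(\theta)$ over a parameter set~$\Theta$. The minimum is attained because $\eta_I$ takes finitely many values. The symmetric, positive definite matrices $\Omega_I$ may depend on the data. We assume that they converge almost surely to a deterministic, positive definite~$\Omega$, as do the weights implemented in~\cite{BM}.

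Theorem~2 of~\cite{BM} gives strong consistency for the basic moments when $\Theta$ is a compact subset of $([0,1]^{n_c}\setminus\{0,1\}^{n_c})\times[0,p_c[$, under the unproved assumption of \emph{identifiability}: $\theta_0$ is the only solution in $\Theta$ of
\begin{equation}\label{e:fibre}
k(\theta)=k(\theta_0).
\end{equation}
We work in the larger set
\[\Theta_*=\Big\{\theta\in[0,1]^{n_c}\times[0,1[\ \Big|\ \mu<p_c\ \text{ or }\ \min_\ell\lambda^\ell>0\Big\},\]
and we also need the region
\[\mathcal{R}=\Big([0,1]\times\big[0,\tfrac{1}{d-1}\big]\Big)\cup\Big(\big[\tfrac12,1\big]\times[0,p_c[\Big).\]

\begin{thm}\label{th:main}
Let $\Theta\subset\Theta_*$ be compact, let $\theta_0\in\Theta$, and suppose that $0<\lambda^\ell_0<1$ for at least one colour, say for $\ell=1$. Let $n_s\ge1$ be fixed and $n_I\to\infty$. There is a countable set $\mathcal{E}(\lambda^1_0,\mu_0)\subset[0,1]$, depending only on its two arguments and on the lattice, with the following property. Suppose that one of these conditions holds:
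\begin{description}
\item[(a)] the basic moments are used, and $\lambda^\ell_0\notin\mathcal{E}(\lambda^1_0,\mu_0)$ for some $\ell\ge2$;
\item[(b)] the basic moments are used, and $(\lambda^1,\mu)\in\mathcal{R}$ for every $\theta\in\Theta$;
\item[(c)] the extended moments are used.
\end{description}
Then $\hat\theta_{n_s,n_I}\to\theta_0$ almost surely, for both types of data. If, in addition, the data is of type $\widetilde Y$ and $\theta_0$ is an interior point of $\Theta$ in $\mathbb{R}^{n_c+1}$, then $\sqrt{n_I}\,(\hat\theta_{n_s,n_I}-\theta_0)$ converges in distribution to the centred normal law with covariance matrix
\begin{equation}\label{e:sandwich}
\Big(1+\frac{1}{n_s}\Big)(\Gamma\T\Omega\Gamma)^{-1}\,\Gamma\T\Omega\Sigma\Omega\Gamma\,(\Gamma\T\Omega\Gamma)^{-1}.
\end{equation}
Here $\Gamma$ is the Jacobian matrix of $k$ at $\theta_0$, and $\Sigma$ is defined in~\eqref{e:Sigma}. In cases (a) and~(b), the matrix \eqref{e:sandwich} is positive definite.

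If the basic moments are used and neither (a) nor (b) holds, then \eqref{e:fibre} still has only finitely many solutions in~$\Theta$, and the distance from $\hat\theta_{n_s,n_I}$ to this finite set tends to zero almost surely.
\end{thm}

Cases (a) and (b) concern the estimator of~\cite{BM} itself. For $n_c\ge2$ and any given $(\lambda^1_0,\mu_0)$, case~(a) leaves out only countably many vectors $(\lambda^2_0,\dots,\lambda^{n_c}_0)$. Case~(b) includes the range $\mu\le0.1$ searched in all the estimation experiments of~\cite{BM}. Case~(c) has no exceptions. The standing assumptions on $\theta_0$ are natural: if every $\lambda^\ell_0$ is $0$ or~$1$, then the data contains no information about~$\mu_0$.

The next three sections are devoted to the deterministic part of the theorem.

\begin{prop}\label{p:ident}
Let $\Theta$ and $\theta_0$ be as in Theorem~\ref{th:main}.
\begin{enumerate}
\item For the basic moments, every solution of \eqref{e:fibre} in $[0,1]^{n_c}\times[0,1[$ is isolated.
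\item In each of the cases (a), (b) and (c), $\theta_0$ is the only solution in~$\Theta$. If also $\theta_0\in\,]0,1[^{n_c+1}$, then $\Gamma$ has rank $n_c+1$.
\end{enumerate}
\end{prop}

\section{Analyticity and identifiability with several colours}\label{s:analytic}

We first look at a single colour, omit its index and write $q=1-\lambda$. Let $J$ be $L$ or a finite subset of~$L$, and let the colour spread inside~$J$. For a finite $A\subset J$, let $C_J(A)$ be the union of the open components of the vertices of~$A$, and let $f_{A,J}(q,\mu)$ be the probability that no vertex of $A$ is coloured. If $q<1$, then an infinite component is almost surely coloured, so
\begin{equation}\label{e:series}
f_{A,J}(q,\mu)=\sum_Hq^{v(H)}\mu^{m(H)}(1-\mu)^{w(H)}.
\end{equation}
The sum is over the possible finite values $H$ of $C_J(A)$. The graph $H$ has $v(H)$ vertices and $m(H)$ edges, and $w(H)$ further edges of $J$ have an endpoint in~$H$. Extending such cluster expansions to complex parameters is a classical device; see \cite[Chapter~6]{Grimmett}.

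\begin{lem}\label{l:holo}
Put $\rho=|q|(|\mu|+|1-\mu|)^d$. The series \eqref{e:series} defines a holomorphic function, bounded by~$1$, on the open set $\{\rho<1\}\subset\mathbb{C}^2$, which contains $[0,1[\,\times[0,1]$. If $I$ contains all vertices within graph distance $r$ of~$A$, then $|f_{A,I}-f_{A,L}|\le2\rho^r$ on this set.
\end{lem}
\begin{proof}
Let $z=|\mu|+|1-\mu|\ge1$ and $\mu'=|\mu|/z\in[0,1]$. Since $m(H)+w(H)\le d\,v(H)$, the term of $H$ has modulus at most $\rho^{v(H)}\P_{\mu'}(C_J(A)=H)$. Thus the moduli of all terms sum to at most~$1$, and those with $v(H)>r$ sum to at most~$\rho^r$. In particular, the convergence is locally uniform. Under the last hypothesis, the terms with $v(H)\le r$ are the same for $I$ and~$L$.
\end{proof}

Let $a=f_{\{0\},L}$ and $b=f_{\{0,j\},L}$ with $j\sim0$. For $\lambda>0$, the basic moments are
\[\E Y_0=1-a,\qquad\E[Y_0Y_j]=1-2a+b.\]
We have $a(q,\mu)=\sum_{v\ge1}\P_\mu(|C(0)|=v)\,q^v$, whence $\partial_qa\ge(1-\mu)^d$. For $\mu<1$, the map $q\mapsto a(q,\mu)$ is therefore an increasing bijection from $[0,1[$ to $[0,a_*(\mu)[$, where $a_*(\mu)=\P_\mu(|C(0)|<\infty)>0$. Denote its inverse by $q(x,\mu)$, and define
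\[B(x,\mu)=b\big(q(x,\mu),\mu\big)\qquad\text{on}\qquad\mathcal{U}=\{(x,\mu)\mid0\le\mu<1,\ 0\le x<a_*(\mu)\}.\]
So $B(x,\cdot)$ records the values of $b$ along the level curve $a=x$.

By Lemma~\ref{l:holo} and the implicit function theorem, $B$ agrees with a real analytic function near each point of~$\mathcal{U}$, including the points with $x=0$ or $\mu=0$. The function $a_*$ is nonincreasing and equals $1$ on $[0,p_c[$. Hence each nonempty section of $\mathcal{U}$ parallel to an axis is a non-degenerate interval containing~$0$. This lets us use information from the two edges $x=0$ and $\mu=0$ throughout~$\mathcal{U}$.

\begin{lem}\label{l:zeros}
Each of the following functions has only isolated zeros in its interval of definition:
\begin{enumerate}
\item $\mu\mapsto B(x,\mu)-y$, for fixed $x\in\,]0,1[$ and $y\in\mathbb{R}$;
\item $x\mapsto B(x,\mu)-B(x,\mu')$, for fixed distinct $\mu,\mu'\in[0,1[$;
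\item $x\mapsto\partial_\mu B(x,\mu)$, for fixed $\mu\in[0,1[$.
\end{enumerate}
\end{lem}
\begin{proof}
By analyticity, it is enough to show that none of them vanishes identically. There are $d$ edges leaving a vertex and $2d-2$ edges leaving a pair of adjacent vertices. As $\mu\to0$,
\[a=q-d\mu q(1-q)+\OO(\mu^2),\qquad b=q^2-(2d-2)\mu q^2(1-q)+\OO(\mu^2).\]
Thus $b-a^2=2\mu q^2(1-q)+\OO(\mu^2)$, and
\begin{equation}\label{e:muzero}
\partial_\mu B(x,0)=2x^2(1-x)>0\qquad(0<x<1).
\end{equation}
This settles the first function. As $q\to0$,
\[a=q(1-\mu)^d+\OO(q^2),\qquad b=q^2(1-\mu)^{2d-2}+\OO(q^3).\]
Hence $\partial_x^2B(0,\mu)=2(1-\mu)^{-2}$ for every $\mu\in[0,1[$. This expression has a positive derivative in~$\mu$, which settles the other two.
\end{proof}

We return to $n_c$ colours. Whenever $0<\lambda^\ell_0<1$, put $x_\ell=a(1-\lambda^\ell_0,\mu_0)\in\,]0,1[$.

\begin{lem}\label{l:reduce}
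Consider parameters in $[0,1]^{n_c}\times[0,1[$, and let $\ell$ be a colour with $0<\lambda^\ell_0<1$.
\begin{enumerate}
\item Distinct solutions of \eqref{e:fibre} have distinct values of~$\mu$.
\item Every solution satisfies $0<\lambda^\ell<1$, $(x_\ell,\mu)\in\mathcal{U}$ and $B(x_\ell,\mu)=B(x_\ell,\mu_0)$.
\item Let $\theta_0\in\,]0,1[^{n_c+1}$. A vector in the kernel of $\Gamma$ whose $\mu$-coordinate vanishes is zero. If $\partial_\mu B(x_\ell,\mu_0)\neq0$, then $\Gamma$ has rank $n_c+1$.
\end{enumerate}
\end{lem}
\begin{proof}
For fixed $\mu<1$, the density $\E Y_0$ of a colour is strictly increasing in its seeding probability $\lambda\in[0,1]$. It is $0$ at $\lambda=0$ and $1$ at $\lambda=1$. This gives the first claim and, by the definition of~$B$, the second. The first half of the third claim follows from $\partial_qa>0$. Finally, differentiate $b=B(a,\mu)$ for colour $\ell$ along a vector in the kernel of~$\Gamma$. The derivatives of $a$ and $b$ vanish, so the product of $\partial_\mu B(x_\ell,\mu_0)$ and the $\mu$-coordinate of the vector is zero.
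\end{proof}

\begin{proof}[Proposition~\ref{p:ident}, part 1 and case (a)]
Let $\mathcal{M}$ be the set of all $\mu$ with $(x_1,\mu)\in\mathcal{U}$ and $B(x_1,\mu)=B(x_1,\mu_0)$. Its points are isolated by Lemma~\ref{l:zeros}, so it is countable. Together with Lemma~\ref{l:reduce}, this proves part~1.

Let $\mathcal{X}$ be the union of the zero sets of $\partial_\mu B(\cdot,\mu_0)$ and of the functions
\[B(\cdot,\mu)-B(\cdot,\mu_0),\qquad\mu\in\mathcal{M}\setminus\{\mu_0\}.\]
It is countable by Lemma~\ref{l:zeros}. Since $a$ is injective in~$q$, so is
\[\mathcal{E}(\lambda^1_0,\mu_0):=\{0,1\}\cup\big\{\lambda\in\,]0,1[\ \big|\ a(1-\lambda,\mu_0)\in\mathcal{X}\big\}.\]
Suppose that $\lambda^\ell_0$ is outside this set, so that $x_\ell\notin\mathcal{X}$, and let $\theta$ solve~\eqref{e:fibre}. Lemma~\ref{l:reduce} for colour~$1$ gives $\mu\in\mathcal{M}$, and for colour $\ell$ it gives $B(x_\ell,\mu)=B(x_\ell,\mu_0)$. This forces $\mu=\mu_0$ and hence $\theta=\theta_0$. Moreover, $\partial_\mu B(x_\ell,\mu_0)\ne0$, which gives the rank.
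\end{proof}

\section{Conditional correlations and identifiability with one colour}\label{s:corr}

The appendix of~\cite{BM} conjectures that a level curve of $\E Y_0$ and a level curve of $\E[Y_0Y_j]$ cannot meet twice. We show that within $\mathcal{R}$ they always cross transversally and in the same direction.

\begin{prop}\label{p:mono}
If $(\lambda,\mu)\in\mathcal{R}$, $0<\lambda<1$ and $x=a(1-\lambda,\mu)$, then $\partial_\mu B(x,\mu)>0$.
\end{prop}

In view of \eqref{e:muzero}, we may assume $0<\lambda,\mu<1$. Let $W$ be the set of uncoloured vertices of~$L$, and $N_i$ the number of coloured neighbours of~$i$. Let $S$ and $M$ be the numbers of vertices and of open edges of~$C(0)$. Let $T$ be the number of lattice edges with both endpoints in $W$ and at least one in~$C(0)$. We write
\[\langle\xi\rangle=\E\big[\xi\,\chi_{\{0\in W\}}\big],\qquad\omega=\frac{\langle M\rangle}{\langle S\rangle}.\]
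All the expectations below are finite, because $M,T\le dS$ and $\langle S\rangle\le\max_vvq^v$.

\begin{lem}\label{l:jac}
We have $\langle M\rangle=\mu\langle T\rangle$ and
\[\partial_\mu B(x,\mu)=-\frac{2}{d\mu(1-\mu)}\,\big\langle N_0(M-\omega S)\big\rangle.\]
\end{lem}
\begin{proof}
We begin with derivative formulas of the kind used for the ghost field by Aizenman and Barsky~\cite{AB}:
\begin{equation}\label{e:russo}
q\,\partial_qf_{A,L}=\E\Big[\chi_{\{A\subset W\}}\sum_{i\in C_L(A)}1\Big],\qquad
-(1-\mu)\,\partial_\mu f_{A,L}=\E\Big[\chi_{\{A\subset W\}}\sum_{i\in C_L(A)}N_i\Big].
\end{equation}
Consider first a finite box $J$ in place of~$L$. The first formula follows from $f_{A,J}=\E\,q^{|C_J(A)|}$. The second is Russo's formula \cite[Chapter~2]{Grimmett}: an edge is closed and pivotal for $\{A\subset W\}$ exactly when $A\subset W$ and the edge joins $C_J(A)$ to a coloured vertex. Now let $J$ increase to~$L$. The derivatives converge by Lemma~\ref{l:holo}. The integrands are almost surely eventually equal to their versions on~$L$, since $C_L(A)$ either contains a seed or is finite. Their second moments are at most $d^2\max_vv^2q^v$. So the expectations converge too, and \eqref{e:russo} holds.

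Let $\psi_i$ stand for $1$ or for~$N_i$. Translating the term of $i$ by $-i$ turns the right-hand sides of \eqref{e:russo} into
\[\sum_{i\in L}\E\big[\psi_0\,\chi_{\{A-i\subset W,\ 0\in C_L(A-i)\}}\big].\]
For $A=\{0\}$, this is $\langle\psi_0S\rangle$. If we sum it over one edge $A$ from each of the $d/2$ translation classes of edges, then we get
\[\sum_e\E[\psi_0\chi_{D_e}]=\langle\psi_0T\rangle,\qquad\text{where }D_e=\{e\subset W,\ 0\in C_L(e)\}.\]
Therefore
\begin{align*}
q\,\partial_qa&=\langle S\rangle,&-(1-\mu)\,\partial_\mu a&=\langle N_0S\rangle,\\
\tfrac d2\,q\,\partial_qb&=\langle T\rangle,&-\tfrac d2(1-\mu)\,\partial_\mu b&=\langle N_0T\rangle.
\end{align*}

The vertex set of $C_L(e)$ does not depend on the state of~$e$, so neither does~$D_e$. On $D_e$, changing the state of $e$ changes no colour. Thus $\psi_0\chi_{D_e}$ is independent of the state of~$e$. Also, $D_e$ occurs with $e$ open exactly when $0\in W$ and $e$ is an open edge of~$C(0)$. Summing over $e$ gives $\langle\psi_0M\rangle=\mu\langle\psi_0T\rangle$. It remains to substitute these identities into $\partial_\mu B=\partial_\mu b-\partial_qb\,\partial_\mu a/\partial_qa$.
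\end{proof}

\begin{lem}\label{l:omega}
If $(\lambda,\mu)\in\mathcal{R}$ and $0<\lambda,\mu<1$, then $\omega<1$.
\end{lem}
\begin{proof}
We use $\omega=\mu\langle T\rangle/\langle S\rangle$. Let $M'\ge M$ be the number of lattice edges with both endpoints in $C(0)$. Then $dS-2M'$ edges have exactly one endpoint there. On $\{0\in W\}$, the variable $T$ counts all edges of the first kind, and those of the second kind whose outer endpoint is uncoloured.

In particular, $T\le dS-M$. The inequality is strict when $0$ is isolated and unseeded and has a seeded neighbour. Hence $\omega<\mu(d-\omega)$, that is, $\omega<d\mu/(1+\mu)$. This proves the claim for $\mu\le1/(d-1)$.

Now let $\lambda\ge1/2$. Given $C(0)=H$ and $0\in W$, a vertex outside $H$ is uncoloured with probability at most $q\le1/2$. So the conditional mean of $T$ is at most $dS/2$, and $\omega\le d\mu/2$. This covers $\mu<1/2$ on the square lattice and $\mu<1/3$ on the triangular lattice.

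There remains the triangular lattice with $1/3\le\mu<p_c$, where we improve the bound for $H=\{0\}$. A neighbour of $0$ can then be coloured by its own seed or directly by one of its five other neighbours. The conditional mean of $T$ is thus at most $6q(1-\lambda\mu)^5\le3(5/6)^5<1.21$, and
\[\langle T\rangle\le3\langle S\rangle-1.79\,q(1-\mu)^6.\]
For $q\le1/2$ we have $\langle S\rangle\le\max_vvq^v=q$. Moreover, $(1-\mu)^6>0.6527^6>0.077$. Hence $\omega\le0.3473\,(3-1.79\times0.077)<0.995$.
\end{proof}

The sign in Lemma~\ref{l:jac} is determined with the following result.

\begin{thm}[Conditional association {\cite[Theorem~1.3]{BHK}}]\label{th:BHK}
Let the edges of a finite graph be open independently, with arbitrary probabilities, and let $u\ne v$ be vertices. Conditionally on the event that no open path joins $u$ to~$v$, a bounded nondecreasing and a bounded nonincreasing function of the set of open edges in the component of $u$ have nonpositive covariance.
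\end{thm}

\begin{proof}[Proposition~\ref{p:mono}]
Write $\Cov'$ and $\Var'$ for covariance and variance given $0\in W$. Add a vertex $v$ to a finite box, and represent the seeds by edges to $v$ that are open with probability~$\lambda$. Apply Theorem~\ref{th:BHK} with $u=0$ and let the box increase to~$L$. By bounded convergence,
\begin{equation}\label{e:assoc}
\Cov'\big(\varphi_1(C(0)),\varphi_2(C(0))\big)\le0
\end{equation}
for bounded functions of finite connected subgraphs containing~$0$, if $\varphi_1$ is nonincreasing and $\varphi_2$ is nondecreasing under inclusion. By truncation, it is enough for $\varphi_2$ to be integrable.

Let
\[g(H)=\E[N_0\mid C(0)=H,\ 0\in W]=\sum_{j\sim0,\ j\notin H}\P(j\text{ is coloured in the model on }L\setminus H),\]
where $L\setminus H$ is obtained by deleting the vertices of~$H$. The function $g$ is nonincreasing. Every $H\ne\{0\}$ contains a neighbour of~$0$, and each term of the sum is at least~$\lambda$. So $g+\lambda\chi_{\{S>1\}}$ is nonincreasing as well.

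Next, write
\[F:=M-\omega S=(M-S)+(1-\omega)S.\]
When a connected graph is enlarged to another connected graph, it gains at least as many edges as vertices. Thus $M-S$ is nondecreasing. As $\omega<1$ by Lemma~\ref{l:omega}, the function $F-(1-\omega)\chi_{\{S>1\}}$ is nondecreasing too. Two applications of \eqref{e:assoc} give
\[\Cov'(g,F)\le(1-\omega)\,\Cov'\big(g,\chi_{\{S>1\}}\big)\le-(1-\omega)\,\lambda\,\Var'\chi_{\{S>1\}}<0.\]
By the choice of $\omega$, we have $\langle F\rangle=0$. Hence $\langle N_0F\rangle=\langle gF\rangle=a\,\Cov'(g,F)<0$, and Lemma~\ref{l:jac} completes the proof.
\end{proof}

\begin{proof}[Proposition~\ref{p:ident}, case (b)]
Suppose that $\Theta$ contains two solutions of \eqref{e:fibre}. By Lemma~\ref{l:reduce}, they have edge probabilities $\mu'<\mu''$ with $B(x_1,\mu')=B(x_1,\mu'')$. Let $\mu\in[\mu',\mu'']$. Then $(x_1,\mu)\in\mathcal{U}$, and $q(x_1,\mu)\le q(x_1,\mu'')$ because $a$ is nonincreasing in~$\mu$. The region $\mathcal{R}$ is preserved by increasing $\lambda$ and decreasing~$\mu$, so it contains $(1-q(x_1,\mu),\mu)$. By Proposition~\ref{p:mono}, $B(x_1,\cdot)$ is strictly increasing on $[\mu',\mu'']$, a contradiction. The rank follows from Proposition~\ref{p:mono} and Lemma~\ref{l:reduce}.
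\end{proof}

\section{Two exact identities and estimation without simulation}\label{s:exact}

Let one colour spread inside $J$, which is again $L$ or a finite subset. For a vertex $i\in J$ whose $d$ neighbours are all in~$J$, put
\[\pi_m=\P(i\text{ is uncoloured},\ N_i=m),\qquad\pi_*=\P(i\text{ is coloured},\ N_i=0).\]
The first identity below is a one-vertex form of the Wald-type identities for the final outcome of an epidemic~\cite{Ball}.

\begin{lem}\label{l:exact}
Let $\mu<1$ and $t=1/(1-\mu)$. Then
\begin{equation}\label{e:exact}
\sum_{m=0}^d\pi_mt^m=1-\lambda,\qquad(1-\lambda)\,\pi_*t^d=\lambda\,\pi_0.
\end{equation}
If $0<\lambda<1$, then $0<\pi_0<1$ and $\pi_*>0$.
\end{lem}
\begin{proof}
Let $N'$ be the number of neighbours of $i$ that are coloured in the model on $J\setminus\{i\}$. It is independent of the seed at $i$ and of the edges at~$i$. The vertex $i$ is uncoloured exactly when it has no seed and its edges to these $N'$ neighbours are closed, and in that case $N_i=N'$. Hence
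\[\pi_m=(1-\lambda)(1-\mu)^m\,\P(N'=m).\]
The vertex $i$ is coloured with $N_i=0$ exactly when it has a seed, all its edges are closed and $N'=0$. Hence $\pi_*=\lambda(1-\mu)^d\,\P(N'=0)$. Both identities follow. Finally, $\P(N'=0)>0$ for $\lambda<1$, since all neighbours may be isolated and unseeded.
\end{proof}

For any nonnegative vector $\pi=(\pi_0,\dots,\pi_d,\pi_*)$ with $0<\pi_0<1$ and $\pi_*>0$, consider the polynomial
\[\Psi_\pi(t)=(\pi_0+\pi_*t^d)\sum_{m=0}^d\pi_mt^m-\pi_0.\]
Its constant term is negative, and its other coefficients are nonnegative and not all zero. So it has exactly one positive root $t(\pi)$, and this root is simple. Define
\[h(\pi)=\Big(1-\sum_{m=0}^d\pi_m\,t(\pi)^m,\ \ 1-\frac{1}{t(\pi)}\Big).\]
By the implicit function theorem, $h$ agrees near each such $\pi$ with a smooth function on an open subset of $\mathbb{R}^{d+2}$. The identities \eqref{e:exact} imply $\Psi_\pi(1/(1-\mu))=0$. Consequently,
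\begin{equation}\label{e:inverse}
h(\pi)=(\lambda,\mu)\quad\text{whenever $\pi$ satisfies \eqref{e:exact}.}
\end{equation}

\begin{proof}[Proposition~\ref{p:ident}, case (c)]
A solution of \eqref{e:fibre} has $0<\lambda^1<1$ by Lemma~\ref{l:reduce}. By \eqref{e:inverse} for colour~$1$ it has $\mu=\mu_0$, so it equals~$\theta_0$. Differentiating \eqref{e:inverse} shows that every vector in the kernel of $\Gamma$ has $\mu$-coordinate zero. Lemma~\ref{l:reduce} then gives the rank.
\end{proof}

The map $h$ can also be applied directly to the observed frequencies $\bar\pi^\ell$ of~\eqref{e:freq}. This takes one pass through the data and the solution of one polynomial equation.

\begin{thm}\label{th:direct}
Let $0<\lambda^\ell_0<1$ and $0\le\mu_0<1$. For both types of data, almost surely, $h(\bar\pi^\ell)$ is defined for all large $I$ and converges to $(\lambda^\ell_0,\mu_0)$. Moreover, $\sqrt{n_I}\,\big(h(\bar\pi^\ell)-(\lambda^\ell_0,\mu_0)\big)$ converges in distribution to a centred normal law.
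\end{thm}

The proof is given at the end of Section~\ref{s:CLT}.

\section{Uniform law of large numbers with rates}\label{s:ULLN}

We abbreviate $n=n_I$ and treat $Y$ and $\widetilde Y$ together. Write $Y^\ell_i(\theta)$ for either of them, coupled in $\theta$ through uniform variables as in Section~\ref{s:MSM}. Let $\bar K_I(\theta)$ be the basic or extended moment vector, and put
\[k_I(\theta)=\E\bar K_I(\theta),\qquad G_I(\theta)=\bar K_I(\theta)-k_I(\theta).\]
Since $\sum_{\{i,j\}\in I_2}y_iy_j=\frac12\sum_{i\in I}y_iN_i$, we can write
\[\bar K_I=\Lambda_I\,\frac1n\sum_{i\in I}K_i.\]
Here $\Lambda_I$ is a deterministic diagonal matrix that tends to the identity. The coordinates of $K_i$ are $Y^\ell_i$, $Y^\ell_iN^\ell_i/d$ and, in the extended case, the indicators in \eqref{e:freq} multiplied by $\chi_{\{i\in I^\circ\}}$. Each is a $[0,1]$-valued function of one colour at $i$ and at its neighbours in~$I$.

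\begin{prop}\label{p:means}
The function $k$ is continuous on $\Theta_*$, and $k_I\to k$ uniformly on compact subsets of~$\Theta_*$. On $]0,1[^{n_c+1}$ these functions are smooth, and their first derivatives converge locally uniformly.
\end{prop}

\begin{prop}\label{p:ULLN}
Let $Q\subset\Theta_*$ be a product of closed intervals. There is a constant $c$ such that, with probability $1-\OO(n^{-2})$, simultaneously for all $\theta,\theta'\in Q$,
\begin{align}
|G_I(\theta)|&\le c\,n^{-1/2}\log^3n,\label{e:sup}\\
|G_I(\theta)-G_I(\theta')|&\le c\,\Big(\sqrt{|\theta-\theta'|/n}+1/n\Big)\log^3n.\label{e:osc}
\end{align}
\end{prop}

Both proofs rest on a local approximation. Let $Y^{\ell,[r]}_i$ indicate that a seed of colour $\ell$ can be reached from $i$ by an open path of length at most~$r$ (inside $I$, in the case of~$\widetilde Y$). Let $K^{[r]}_i$ be $K_i$ evaluated on these variables. It depends only on the $\OO(r^2)$ uniform variables in the box $i+[-r-1,r+1]^2$.

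We use the exponential decay of the cluster size distribution: for $\mu<p_c$, there are $c,c'>0$ with $\P_\mu(|C(0)|\ge r)\le c\,\mathrm{e}^{-c'r}$ for all $r$ \cite{AB,AN}, \cite[Chapter~6]{Grimmett}. For $\mu\ge p_c$, the seeds provide the decay instead.

\begin{lem}\label{l:local}
For every compact $Q\subset\Theta_*$ there are $c_1,c_2>0$ such that, for all $\theta\in Q$, $I$, $i$, $\ell$ and $r\ge1$,
\[\P_\theta\big(Y^\ell_i\ne Y^{\ell,[r]}_i\big)\le c_1\mathrm{e}^{-c_2r}.\]
\end{lem}
\begin{proof}
If the two variables differ, then the set of vertices reached from $i$ by open paths of length at most $r$ has more than $r$ elements and no seed of colour~$\ell$. This set is determined by the edges. So the probability is at most $(1-\lambda^\ell)^r\,\P_\mu(|C(0)|\ge r)$. By compactness, there is an $\varepsilon>0$ such that every $\theta\in Q$ has $\min_\ell\lambda^\ell\ge\varepsilon$ or $\mu\le p_c-\varepsilon$. In the first case, the first factor decays exponentially and uniformly. In the second case, the second factor does, as it is nondecreasing in~$\mu$.
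\end{proof}

\begin{proof}[Proposition~\ref{p:means}]
The expectation of $K^{[r]}_0$ on the infinite lattice is a polynomial in~$\theta$. By Lemma~\ref{l:local}, it is within $\OO(\mathrm{e}^{-c_2r})$ of $k$ on a given compact set, so $k$ is continuous. All but $\OO(r^2|\Delta I|)$ vertices $i\in I$ satisfy $i+[-r-1,r+1]^2\subset I$, where the box is taken in $\mathbb{Z}^2$. For these vertices, $\E K^{[r]}_i$ is that same polynomial. Hence
\[|k_I-k|=\OO\big(\mathrm{e}^{-c_2r}+r^2|\Delta I|/n+\|\Lambda_I-\mathrm{Id}\|\big)\]
uniformly on the compact set. Let $n\to\infty$ and then $r\to\infty$.

Each coordinate of $K_i$ is a linear combination, with bounded coefficients, of indicators that a subset of $\{i\}\cup\{j\in I\mid j\sim i\}$ lacks a given colour. By Lemma~\ref{l:holo}, $k_I$ and $k$ therefore extend holomorphically to a common complex neighbourhood of any point of $]0,1[^{n_c+1}$. The displayed bound holds there with $\mathrm{e}^{-c_2}$ replaced by some $\rho<1$. Cauchy's estimates give the convergence of the derivatives.
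\end{proof}

\begin{proof}[Proposition~\ref{p:ULLN}]
We treat one coordinate and drop the bounded factor~$\Lambda_I$. If $\sigma_i$ is the sum of the binary arguments of $K_i$, then $K_i=(K_i+\sigma_i)-\sigma_i$ is a difference of two nondecreasing functions of those arguments. We may thus assume that each $K_i(\theta)$ is nondecreasing in~$\theta$, with values in $[0,d+2]$.

Divide each side of $Q$ into $n$ equal parts. This gives a grid of at most $(n+1)^{n_c+1}$ points. Put
\begin{equation}\label{e:r}
r=\lceil(n_c+6)\,c_2^{-1}\log n\rceil.
\end{equation}
By Lemma~\ref{l:local}, with probability $1-\OO(n^{-4})$ we have $K_i=K^{[r]}_i$ for all $i\in I$ at all grid points. Their expectations differ by $\OO(n^{-6})$. So on the grid we may work with~$K^{[r]}_i$.

Let $\theta,\theta'$ be grid points, $\delta=|\theta-\theta'|$ and $\xi_i=K^{[r]}_i(\theta)-K^{[r]}_i(\theta')$. For $\xi_i$ to be nonzero, one of $\OO(r^2)$ uniform variables must fall into an interval of length at most~$\delta$. Hence
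\begin{equation}\label{e:incr}
\E|\xi_i|+\E\xi_i^2=\OO(r^2\delta).
\end{equation}
Split $I$ into $(2r+3)^2$ classes according to the residues of the two coordinates modulo $2r+3$. Within a class, the $\xi_i$ are independent and bounded. By Bernstein's inequality, the centred sum over a class of size $n'$ is $\OO(\sqrt{n'r^2\delta z}+z)$ with probability at least $1-2\mathrm{e}^{-z}$. Take $z=(2n_c+6)\log n$ and a union bound over all classes and pairs of grid points. The square roots of the class sizes sum to at most $(2r+3)\sqrt n$. So with probability $1-\OO(n^{-2})$, for all pairs of grid points,
\[\Big|\sum_{i\in I}(\xi_i-\E\xi_i)\Big|=\OO\big(r^2\sqrt{n\delta z}+r^2z\big)=\OO\big((\sqrt{n\delta}+1)\log^3n\big).\]
This is \eqref{e:osc} on the grid. The same argument with $\xi_i=K^{[r]}_i(\theta)$, whose variance is bounded, gives \eqref{e:sup} on the grid.

For a general $\theta\in Q$, let $\theta^-\le\theta\le\theta^+$ be the extreme corners of its grid cell. Monotonicity gives
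\[|G_I(\theta)-G_I(\theta^-)|\le|G_I(\theta^+)-G_I(\theta^-)|+k_I(\theta^+)-k_I(\theta^-).\]
Since $|\theta^+-\theta^-|=\OO(1/n)$, the right-hand side is $\OO(n^{-1}\log^3n)$, by \eqref{e:osc} on the grid and by~\eqref{e:incr}. This extends both bounds to~$Q$.
\end{proof}

\section{Central limit theorem and the proof of the main theorem}\label{s:CLT}

With $K_j$ computed from $Y$ on the whole lattice, define
\begin{equation}\label{e:Sigma}
\Sigma=\sum_{j\in L}\Cov_{\theta_0}(K_0,K_j).
\end{equation}

\begin{prop}\label{p:CLT}
Let $\theta_0\in\Theta_*$. The series \eqref{e:Sigma} converges absolutely. For both $Y$ and $\widetilde Y$, the vector $\sqrt n\,G_I(\theta_0)$ converges in distribution to $\mathcal{N}(0,\Sigma)$. For the basic moments and $\theta_0\in\,]0,1[^{n_c+1}$, the matrix $\Sigma$ is positive definite.
\end{prop}
\begin{proof}
The vectors $K^{[r]}_i$ and $K^{[r]}_j$ are independent if $\|i-j\|_\infty>2r+2$. Lemma~\ref{l:local} therefore gives $\Cov(K_i,K_j)=\OO(\mathrm{e}^{-c_2\|i-j\|_\infty/2})$, uniformly in $I$ and also on the whole lattice. For fixed~$j$, the same lemma shows that $\Cov(K_i,K_{i+j})$ approaches the $j$th term of \eqref{e:Sigma}, uniformly as the distance from $i$ to $L\setminus I$ grows. As $|\Delta I|/n\to0$, dominated convergence shows that the covariance matrix of $n^{-1/2}\sum_{i\in I}K_i$ tends to~$\Sigma$.

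For normality we use the cumulant argument for dependency graphs~\cite{Janson}. Replacing $K_i$ by $K^{[r]}_i$, with $r$ as in \eqref{e:r}, changes the sum by $o(1)$ in $L^2$. Fix a linear combination of the coordinates and an integer $m\ge3$. The $m$th cumulant of the sum is a sum of uniformly bounded joint cumulants, indexed by $m$-tuples of vertices. A joint cumulant vanishes unless its tuple is connected under the relation $\|i-j\|_\infty\le2r+2$. There are $\OO(nr^{2(m-1)})=o(n^{m/2})$ connected tuples. So all cumulants of order at least three of the normalised sum tend to zero. The method of moments and the Cram\'er--Wold device give the limit.

For the last claim, choose at least $cn$ edges $\{i,j\}$ with endpoints in $I^\circ$ and at mutual distances at least~$10$, where $c>0$ is a constant. Call a chosen pair \emph{sealed} if all edges incident with $i$, $j$ or their neighbours are closed, and the neighbours other than $i$ and $j$ have no seeds. This has probability bounded away from zero. Condition on all edges and on all seeds outside the sealed pairs. Then $\sum_iK_i$ is a constant plus one independent copy of
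\[\big(X^\ell_i+X^\ell_j,\ 2X^\ell_iX^\ell_j/d\big)_{\ell\in\{1,\dots,n_c\}}\]
for each sealed pair. The colours are independent, and for each colour this pair of coordinates takes three non-collinear values. The vector thus has a positive definite covariance matrix, and by the law of total variance, so does the limit~$\Sigma$.
\end{proof}

\begin{proof}[Theorem~\ref{th:main}]
The set $\Theta_*$ is relatively open in $[0,1]^{n_c+1}$, so $\Theta$ is covered by finitely many sets $Q$ as in Proposition~\ref{p:ULLN}. The sizes $n_I$ are distinct, so $\sum_In_I^{-2}<\infty$. By \eqref{e:sup}, the Borel--Cantelli lemma and Proposition~\ref{p:means},
\[\sup_{\theta\in\Theta}\big|\eta_I(\theta)-\big(k(\theta_0)-k(\theta)\big)\big|\to0\quad\text{almost surely.}\]
Write $\hat\theta=\hat\theta_{n_s,n_I}$ and $\|\eta\|_I^2=\eta\T\Omega_I\eta$. Since $\Omega_I\to\Omega$, these norms are eventually comparable to the Euclidean norm with fixed constants. From
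\begin{equation}\label{e:min}
\|\eta_I(\hat\theta)\|_I\le\|\eta_I(\theta_0)\|_I
\end{equation}
we get $k(\hat\theta)\to k(\theta_0)$ almost surely. As $k$ is continuous on the compact set~$\Theta$, every limit point of $\hat\theta$ solves~\eqref{e:fibre}, and the solutions in $\Theta$ form a compact set. By Proposition~\ref{p:ident}, this set is finite, and it is $\{\theta_0\}$ in cases (a), (b) and~(c). This proves the almost sure statements.

Now assume one of (a), (b), (c), let $\theta_0$ be interior and let the data be of type~$\widetilde Y$. We follow the scheme of~\cite{PP}. The vectors $\bar{\mathcal{K}}_I,\bar K^1_I(\theta_0),\dots,\bar K^{n_s}_I(\theta_0)$ are independent and identically distributed, so their means cancel in $\eta_I(\theta_0)$. By Proposition~\ref{p:CLT},
\begin{equation}\label{e:etaCLT}
\sqrt n\,\eta_I(\theta_0)\to\mathcal{N}\big(0,(1+1/n_s)\Sigma\big)\quad\text{in distribution.}
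\end{equation}
With $G^s_I=\bar K^s_I-k_I$, we have
\[\eta_I(\theta_0+u)=\eta_I(\theta_0)-\big(k_I(\theta_0+u)-k_I(\theta_0)\big)-\frac{1}{n_s}\sum_{s=1}^{n_s}\big(G^s_I(\theta_0+u)-G^s_I(\theta_0)\big).\]
Apply Proposition~\ref{p:means} to the second term and \eqref{e:osc} to the third, noting that
\[\sqrt{|u|/n}+1/n\le2n^{-1/4}\big(|u|+n^{-1/2}\big).\]
It follows that for any random $u=u_I$ tending to zero in probability,
\begin{equation}\label{e:linear}
\eta_I(\theta_0+u)=\eta_I(\theta_0)-\Gamma u+o_{\P}(1)\big(|u|+n^{-1/2}\big).
\end{equation}

Take $u=\hat u:=\hat\theta-\theta_0$. By Proposition~\ref{p:ident}, $\Gamma$ is injective. Hence \eqref{e:min}, \eqref{e:etaCLT} and \eqref{e:linear} give $\hat u=\OO_{\P}(n^{-1/2})$. The minimiser of $u\mapsto\|\eta_I(\theta_0)-\Gamma u\|_I$ is
\[u^*=(\Gamma\T\Omega_I\Gamma)^{-1}\Gamma\T\Omega_I\,\eta_I(\theta_0)=\OO_{\P}(n^{-1/2}).\]
With probability tending to one, $\theta_0+u^*\in\Theta$, and then $\|\eta_I(\hat\theta)\|_I\le\|\eta_I(\theta_0+u^*)\|_I$. Using \eqref{e:linear} on both sides, and then Pythagoras' theorem, we obtain
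\[\|\Gamma(\hat u-u^*)\|_I^2=\|\eta_I(\theta_0)-\Gamma\hat u\|_I^2-\|\eta_I(\theta_0)-\Gamma u^*\|_I^2\le o_{\P}(1/n).\]
So $\sqrt n\,(\hat u-u^*)\to0$ in probability, and \eqref{e:etaCLT} yields the normal limit with covariance matrix~\eqref{e:sandwich}. This matrix is positive definite whenever $\Sigma$ is.
\end{proof}

\begin{proof}[Theorem~\ref{th:direct}]
Discard the other colours, so that the parameter lies in~$\Theta_*$. Let $\pi$ be the vector of Lemma~\ref{l:exact} for $J=L$. Propositions \ref{p:means} and~\ref{p:ULLN} give $\E\bar\pi^\ell\to\pi$, and $\bar\pi^\ell\to\pi$ almost surely. Consistency follows from \eqref{e:inverse} and the continuity of~$h$.

The identities \eqref{e:exact} hold at each vertex of $I^\circ$ for both types of data, and they are preserved by averaging. Hence $h(\E\bar\pi^\ell)=(\lambda^\ell_0,\mu_0)$ exactly. By Proposition~\ref{p:CLT}, $\sqrt n\,(\bar\pi^\ell-\E\bar\pi^\ell)$ has a centred normal limit. As $h$ is continuously differentiable near~$\pi$, the delta method finishes the proof.
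\end{proof}

\section{Discussion and open problems}

The model, the basic MSM estimator and the use of monotonicity in $\theta$ to obtain a uniform law of large numbers are due to Beck and M\'elyk\'uti~\cite{BM}. We know of no later work on their identifiability conjecture, which they supported with simulated level curves. They also asked whether asymptotic normality could be reached by replacing the frequency simulator with importance sampling. Theorem~\ref{th:main} shows that no replacement is needed. Pakes and Pollard~\cite{PP} established the general principle that a simulated criterion need not be smooth. What had to be supplied for this model was identifiability, the rank of $\Gamma$ and the oscillation bound~\eqref{e:osc} under dependence. The resulting rate $n_I^{-1/2}$ is the same as if all seeds and edges were observed.

Inference for percolation has been studied under other observation schemes: from the vertex set of a single component~\cite{BGZ}, and from the connectivity of given pairs of vertices~\cite{Hammar}. Garet~\cite{Garet} proved limit theorems for a related model in which the colour of a component is drawn independently of its size.

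We have not proved the identifiability conjecture in full. For the basic moments with one colour, or with several colours whose seeding probabilities are exceptional, Theorem~\ref{th:main} leaves finitely many candidates once the parameter set extends beyond~$\mathcal{R}$. Equal seeding probabilities carry the same moment equations as one colour, so we cannot rule out that they are exceptional. We know of no example with more than one candidate.

The proof of Proposition~\ref{p:mono} works wherever $\omega<1$. This condition says that the mean number $M-S+1$ of independent cycles of $C(0)$, given that it is uncoloured, is less than one. For $\omega>1$, the function $M-\omega S$ is not monotone and Theorem~\ref{th:BHK} no longer applies. By Lemma~\ref{l:jac}, the whole conjecture would follow, for every $\mu<1$, from the inequality
\[\langle N_0M\rangle\,\langle S\rangle<\langle N_0S\rangle\,\langle M\rangle\qquad(0<\lambda,\mu<1).\]
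For the purpose of estimation, the extended moments and Theorem~\ref{th:direct} avoid this question.

\begin{thebibliography}{99}

\bibitem{AB} M.~Aizenman and D.~J. Barsky. Sharpness of the phase transition in percolation models. \emph{Communications in Mathematical Physics}, 108:489--526, 1987.

\bibitem{AN} M.~Aizenman and C.~M. Newman. Tree graph inequalities and critical behavior in percolation models. \emph{Journal of Statistical Physics}, 36:107--143, 1984.

\bibitem{Ball} F.~Ball. A unified approach to the distribution of total size and total area under the trajectory of infectives in epidemic models. \emph{Advances in Applied Probability}, 18:289--310, 1986.

\bibitem{BM} F.~Beck and B.~M\'elyk\'uti. Parameter estimation in a subcritical percolation model with colouring. arXiv:1604.08908, 2016.

\bibitem{BGZ} A.~Iu. Bejan, G.~J. Gibson and S.~Zachary. Inference and optimal design for nearest-neighbour interaction models. arXiv:1008.2453, 2010.

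\bibitem{BHK} J.~van den Berg, O.~H\"aggstr\"om and J.~Kahn. Some conditional correlation inequalities for percolation and related processes. \emph{Random Structures \& Algorithms}, 29:417--435, 2006. arXiv:math/0408176.

\bibitem{Garet} O.~Garet. Limit theorems for the painting of graphs by clusters. \emph{ESAIM: Probability and Statistics}, 5:105--118, 2001.

\bibitem{Grimmett} G.~Grimmett. \emph{Percolation}. Springer, second edition, 1999.

\bibitem{Hammar} O.~Hammar. \emph{Inference in a partially observed percolation process}. Licentiate thesis, Chalmers University of Technology and University of Gothenburg, 2010.

\bibitem{Janson} S.~Janson. Normal convergence by higher semiinvariants with applications to sums of dependent random variables and random graphs. \emph{The Annals of Probability}, 16:305--312, 1988.

\bibitem{PP} A.~Pakes and D.~Pollard. Simulation and the asymptotics of optimization estimators. \emph{Econometrica}, 57:1027--1057, 1989.

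\end{thebibliography}

\end{document}
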